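\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\kl}{\mathrm{kl}}

\title{Exact worst-case long-run coverage of conformal online\\ model aggregation at a constant learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal online model aggregation (COMA) merges $K$ prediction sets by a vote whose weights decay exponentially in the past sizes of the sets. Its miscoverage bound of $2\alpha$ assumes that weights and errors are negatively correlated. We determine what remains without that assumption. Suppose that the data are exchangeable, the experts are conformal predictors that ignore the order of past observations, the sizes within a round differ by at most $D$, and the learning rate $\eta$ is constant. Then the supremum of the long-run miscoverage, over all $K$ and all such instances, is exactly $\min\{1,\alpha(1+e^{\eta D})\}$ for the plain vote and $\min\{1,2\alpha e^{\eta D}/(1-\alpha+\alpha e^{\eta D})\}$ for the randomized vote. Both values are approached by full conformal predictors on iid data. Once $e^{\eta D}>(1-\alpha)/\alpha$, the vote can miss all but finitely many labels. The adaptive learning rate also fails, on instances that depend on the horizon. For constant $\eta$, the whole excess over $2\alpha$ is caused by a lag of one round. A time reversal argument shows that the excess disappears, for every $\eta$, when the weights also use the sizes of the current sets.
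\end{abstract}

\section{Introduction}

When several models produce conformal prediction sets for the same data stream, it is natural to trust the ones whose sets have been small. Conformal online model aggregation (COMA), due to \citet{gasparin2024}, does this by a majority vote with exponential weights. It needs only the sets, and the cumulative size of its output is at most twice that of the best model, plus a regret term.

The coverage of COMA is less well understood, because the weights and the sets are computed from the same data. Gasparin and Ramdas prove that the miscoverage is at most $2\alpha$ if the total covariance between weights and errors is nonpositive. They find this covariance to be close to zero in their experiments, and note that the condition is hard to check theoretically. One might hope that it is unnecessary for conformal predictors on iid data, at least on average over time.

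We show that it cannot be dropped, and we compute the exact long-run price of dropping it when the learning rate is constant. The computation also identifies the cause. At round $t$, COMA uses the sizes from rounds $1,\dots,t-1$, although the sizes from round $t$ are already known. Leaving them out looks like the cautious choice, since selecting a set for its current size is a familiar way to lose coverage. In the long run the opposite holds. Including the current sizes restores validity, even for a rule that simply picks the leader, provided in that case that the sizes are integers.

\subsection{Related work}

For pretrained scores and $n$ iid calibration points, \citet{yang2025} show that selecting the smallest of $K$ split conformal predictors loses $O(\sqrt{\ln K/n})$ in coverage. \citet{liang2024} remove this loss by making the selection symmetric in the calibration and test points, which requires the scores. Including the current round is similar in spirit, but cumulative sizes depend on the order of the data, so symmetry is not available here.

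\citet{hegazy2025} bound the cost of a selection whose law is within a bounded likelihood ratio of a reference law. Their AdaCOMA method takes the COMA weights as the reference and tilts them using the current sizes. We use a likelihood ratio comparison of the same kind with the roles exchanged, after proving that the tilted weights are valid in the long run. \citet{lai2026} control both size and miscoverage by feeding the observed errors into the weights, assuming that some fixed mixture has weighted error at most $\alpha$ in every round. \citet{srinivas2025} proves lower bounds relating coverage and size on arbitrary sequences, with the best fixed interval as the benchmark. Like Section~\ref{sec:lower}, that work uses a geometric sequence of scales.

The closest earlier construction is due to \citet{bian2023}. They use a modular sum of the covariates to build one full conformal predictor whose training-conditional coverage is near zero with probability about $\alpha$. Proposition~\ref{prop:clock} uses their score, and adds sizes that steer the weights to the failing predictor in every round. The exact constants need a different construction, with many counters.

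Our upper bound combines three known tools. Reading the data backwards is the classical way to prove that online conformal errors are independent \citep{vovk2005}. Paying for a data-dependent choice by a sum over its possible values is standard in adaptive data analysis \citep{dwork2015,esposito2021}. The be-the-leader inequality \citep{kalai2005} and the Gumbel representation of exponential weights \citep[see][]{abernethy2014} come from online learning. To our knowledge, neither the resulting guarantee nor the worst-case values were known.

\subsection{Summary of contributions}

All results concern exchangeable data and order-free conformal experts whose sizes have a bounded range (Assumption~\ref{ass:main}). All lower bounds use iid data and full conformal predictors.
\begin{itemize}
\item Theorem~\ref{th:exact} gives the exact worst-case long-run miscoverage of COMA with a constant learning rate, where the worst case ranges over the number of experts as well. For $\alpha=0.1$ and $\eta D=1$, it is about $0.37$ for the plain vote and $0.46$ for the randomized vote. For $\eta D\ge\ln 9$ both equal one.
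\item Proposition~\ref{prop:clock} treats the AdaHedge learning rate. For any $K>1/\alpha$ and any horizon, there is an instance on which the coverage decays exponentially in $t$ up to that horizon.
\item Theorem~\ref{th:reverse} shows that weights which include the current round need no correlation assumption. Their vote has long-run miscoverage at most $2\alpha$. A set sampled from them has long-run miscoverage at most $\alpha$, and its expected cumulative size exceeds that of the best expert by at most $(\ln K)/\eta$.
\item Theorem~\ref{th:minimax} shows, in a specified range of parameters, that the finite-horizon error of these weights has the minimax order among rules with the same size guarantee on all time intervals.
\end{itemize}

\paragraph{Paper outline.} Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:reverse} analyzes the weights that include the current round, and Section~\ref{sec:coma} derives the worst case of COMA. Section~\ref{sec:lower} gives the lower bound for other rules, and Section~\ref{sec:conclusion} discusses limitations.

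\section{Problem setup}\label{sec:setup}

Fix $\alpha\in(0,1)$, $D>0$ and $K\ge2$. We observe $Z^{(t)}=(X^{(t)},Y^{(t)})\in\mathcal X\times\mathcal Y$ for $t=1,2,\dots$, and write $B^{(t)}$ for the bag (multiset) of the first $t$ observations. Spaces are standard Borel and all maps are measurable. Before $Y^{(t)}$ is revealed, expert $k\in[K]$ reports a set $\setc_k^{(t)}$ of finite size $\ell_k^{(t)}$, measured by Lebesgue measure or cardinality. Let
\[
\phi_k^{(t)}:=\ind\{Y^{(t)}\notin\setc_k^{(t)}\},\qquad L_k^{(t)}:=\sum_{s=1}^t\ell_k^{(s)},\qquad L_*^{(t)}:=\min_{k}L_k^{(t)}.
\]
An \emph{instance} is a law for the data together with $K$ experts, subject to the following.

\begin{assumption}\label{ass:main}
The data are exchangeable. Each $\setc_k^{(t)}$ is a function of $(B^{(t-1)},X^{(t)},\omega^{(t)})$, where the random seeds $\omega^{(t)}$ are iid and independent of the data. Almost surely, for all $t$ and $k$,
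\[
\Ev\big[\phi_k^{(t)}\mid B^{(t)}\big]\le\alpha\qquad\text{and}\qquad \max_j\ell_j^{(t)}-\min_j\ell_j^{(t)}\le D.
\]
\end{assumption}

The first inequality is what the usual proof of conformal validity establishes. In particular, it holds for the \emph{full conformal predictor} with any score $s(z;B)$,
\begin{equation}\label{eq:full}
\setc^{(t)}=\Big\{y:\ \frac1t\sum_{z\in B_y}\ind\big\{s(z;B_y)\ge s((X^{(t)},y);B_y)\big\}>\alpha\Big\},
\end{equation}
where $B_y$ is $B^{(t-1)}$ with $(X^{(t)},y)$ added. This includes split conformal prediction with a pretrained score, calibrated on all past data. The seeds also allow a fresh random split in each round.

Given weights $W^{(t)}$ in the simplex, the weighted majority vote is
\[
\setc_M^{(t)}:=\Big\{y:\ \sum_{k=1}^KW_k^{(t)}\ind\{y\in\setc_k^{(t)}\}>\frac{1+U^{(t)}}2\Big\}.
\]
The \emph{plain vote} has $U^{(t)}=0$, and the \emph{randomized vote} has $U^{(t)}$ independent and uniform on $[0,1]$. We also consider the \emph{sampled set}, which equals $\setc_k^{(t)}$ with probability $W_k^{(t)}$. Define the \emph{weighted error} $q^{(t)}:=W^{(t)}\cdot\phi^{(t)}$. Given the data, the sets and the weights, these three outputs miss $Y^{(t)}$ with respective probabilities
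\begin{equation}\label{eq:miss}
\ind\{q^{(t)}\ge1/2\},\qquad\min\{1,2q^{(t)}\},\qquad q^{(t)}.
\end{equation}
The role of Assumption 3.1 of \citet{gasparin2024} is to ensure that $\Ev[q^{(t)}]\le\alpha$.

For a constant learning rate $\eta>0$, the COMA weights and the \emph{current weights} are, respectively,
\[
W_k^{(t)}\propto\exp\{-\eta L_k^{(t-1)}\}\qquad\text{and}\qquad\widetilde W_k^{(t)}\propto\exp\{-\eta L_k^{(t)}\}.
\]
Both are computed from the sets alone, before $Y^{(t)}$ is seen. We write $\tilde q^{(t)}:=\widetilde W^{(t)}\cdot\phi^{(t)}$. For $\eta=\infty$, the vector $\widetilde W^{(t)}$ puts unit mass on the first minimizer of $L_k^{(t)}$.

The next lemma lets us specify errors and sizes separately in our examples. Let $t_0:=\lceil1/\alpha\rceil$.

\begin{lemma}\label{lem:pad}
Suppose that the labels lie in $[-1,1]$. Let $\Gamma(B^{(t-1)},X^{(t)})\subseteq[-1,1]$ be a full conformal predictor on this label space, and let $\sigma(B,x)$ be any function with values in $[2,b]$. There is a full conformal predictor on $\mathcal Y=[-1,1+b]$ that makes the same errors as $\Gamma$, equals $\mathcal Y$ for $t<t_0$, and has size $\sigma(B^{(t-1)},X^{(t)})$ for $t\ge t_0$.
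\end{lemma}
\begin{proof}
Keep the score of $\Gamma$ on bags whose labels all lie in $[-1,1]$. If a bag consists of such a bag $B$ and one point $(x,y)$ with $y>1$, give score $0$ to the points of $B$ and score $\ind\{y>y_*\}$ to $(x,y)$, where $y_*:=1+\sigma(B,x)-\mathrm{Leb}(\Gamma(B,x))\in[1,1+b]$. On all other bags use the zero score. For $y>1$, the average in \eqref{eq:full} is $1$ if $y\le y_*$ and $1/t$ otherwise. Hence the set is $\Gamma\cup(1,y_*]$ for $t\ge t_0$. For $t<t_0$ we have $1/t>\alpha$, so neither predictor excludes any label.
\end{proof}

We use the same $b$ for all experts, so the rounds before $t_0$ have no effect on the weights.

\section{Weights that include the current round}\label{sec:reverse}

In reverse time, each step removes a uniformly chosen point from the bag, and the update of the cumulative sizes can be undone. Suppose that we guess the final vector $L^{(T)}$. Then we know $L^{(t)}$ just \emph{before} $Z^{(t)}$ is removed, so a choice based on $L^{(t)}$ cannot bias the error at round $t$. The guess is made only once, and it costs a factor polynomial in $T$. In contrast, $L^{(t-1)}$ becomes known only \emph{after} $Z^{(t)}$ is removed. Below, $\kl$ denotes the relative entropy between Bernoulli laws.

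\begin{theorem}\label{th:reverse}
Suppose that Assumption~\ref{ass:main} holds. If $\eta<\infty$, let $\Lambda:=K\ln(1+\eta DT/e)$. If $\eta=\infty$, suppose that the sizes are integers and let $\Lambda:=K\ln(1+DT)$. Then, for every $a\in(\alpha,1]$,
\begin{align}
\pr\Big(\frac1T\sum_{t=1}^T\tilde q^{(t)}\ge a\Big)&\le\exp\{\Lambda-T\,\kl(a,\alpha)\},\label{eq:tail}\\
\frac1T\sum_{t=1}^T\Ev[\tilde q^{(t)}]&\le\alpha+\sqrt{\frac{2\alpha\Lambda}T}+\frac{2\Lambda}T.\label{eq:mean}
\end{align}
In addition, for all $0\le s<t$,
\begin{equation}\label{eq:size}
\sum_{u=s+1}^t\widetilde W^{(u)}\cdot\ell^{(u)}\le L_*^{(t)}-L_*^{(s)}+\frac{\ln K}\eta.
\end{equation}
\end{theorem}

\begin{proof}
Subtracting $\min_j\ell_j^{(t)}$ from the sizes of round $t$ changes neither the weights nor the claims. We may therefore assume that $L^{(T)}\in[0,DT]^K$.

\emph{Step 1: a fixed guess.} Let $\mathcal G_t$ be generated by $B^{(t)}$ and $(Z^{(s)},\omega^{(s)})_{t<s\le T}$. Then $\mathcal G_T\subseteq\dots\subseteq\mathcal G_0$, and $\phi^{(t)}$ and $\ell^{(t)}$ are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the point $Z^{(t)}$ is a uniform draw from $B^{(t)}$ and $\omega^{(t)}$ is an independent seed, just as they are given $B^{(t)}$ alone. Since $\phi^{(t)}$ is a function of $(B^{(t)},Z^{(t)},\omega^{(t)})$, we get $\Ev[\phi_k^{(t)}\mid\mathcal G_t]\le\alpha$.

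For a deterministic $m\in\mathbb R^K$, define
\[
J_t(m):=\operatorname*{arg\,min}_{k}\Big(m_k-\sum_{s=t+1}^T\ell_k^{(s)}\Big),\qquad S(m):=\sum_{t=1}^T\phi^{(t)}_{J_t(m)},
\]
taking the first minimizer in case of ties. The index $J_t(m)$ is $\mathcal G_t$-measurable. The $t$-th term of $S(m)$ is thus a $\mathcal G_{t-1}$-measurable indicator whose mean given $\mathcal G_t$ is at most $\alpha$. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_T$ gives
\begin{equation}\label{eq:fixed}
\Ev[e^{\lambda S(m)}]\le(1-\alpha+\alpha e^\lambda)^T,\qquad\lambda\ge0.
\end{equation}

\emph{Step 2: the cost of the guess.} We claim that
\begin{equation}\label{eq:mgf}
\Ev\Big[\exp\Big\{\lambda\sum_{t=1}^T\tilde q^{(t)}\Big\}\Big]\le e^{\Lambda}(1-\alpha+\alpha e^\lambda)^T,\qquad\lambda\ge0.
\end{equation}
If $\eta=\infty$, then $\sum_t\tilde q^{(t)}=S(L^{(T)})$, and we sum \eqref{eq:fixed} over the integer points of $[0,DT]^K$.

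If $\eta<\infty$, let $g\in\mathbb R^K$ be independent of everything else, with iid coordinates of Gumbel density $f(x)=\exp\{-x-e^{-x}\}$. Put $M:=L^{(T)}-g/\eta$. Then $J_t(M)$ maximizes $g_k-\eta L_k^{(t)}$, so its law given the data and the seeds is $\widetilde W^{(t)}$. By Jensen's inequality, the left side of \eqref{eq:mgf} is at most $\Ev[e^{\lambda S(M)}]$. Given the data and the seeds, the density of $M$ is at most $\prod_kf_*(m_k)$, where
\[
f_*(x):=\sup_{0\le l\le DT}\eta f(\eta(l-x)).
\]
Since $f$ is unimodal with maximum $1/e$, we have $\int f_*=1+\eta DT/e$. By Tonelli's theorem,
\[
\Ev[e^{\lambda S(M)}]\le\int\Ev[e^{\lambda S(m)}]\prod_kf_*(m_k)\,dm,
\]
and \eqref{eq:mgf} follows from \eqref{eq:fixed}.

\emph{Step 3: coverage.} For $a>\alpha$ we have $\sup_{\lambda\ge0}\{\lambda a-\ln(1-\alpha+\alpha e^\lambda)\}=\kl(a,\alpha)$, so Markov's inequality gives \eqref{eq:tail}. Let $\bar q$ be the left side of \eqref{eq:mean}, and suppose that $\bar q>\alpha$. Jensen's inequality in \eqref{eq:mgf} gives $\kl(\bar q,\alpha)\le\Lambda/T$. Using $\kl(\bar q,\alpha)\ge(\bar q-\alpha)^2/(2\bar q)$ and solving for $\bar q$ yields \eqref{eq:mean}.

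\emph{Step 4: size.} The function $\Phi(L):=-\eta^{-1}\ln\sum_ke^{-\eta L_k}$, read as $\min_kL_k$ when $\eta=\infty$, is concave and has supergradient $\widetilde W^{(u)}$ at $L^{(u)}$. Hence $\widetilde W^{(u)}\cdot\ell^{(u)}\le\Phi(L^{(u)})-\Phi(L^{(u-1)})$. Sum over $u$ and use $\min_kL_k-(\ln K)/\eta\le\Phi(L)\le\min_kL_k$.
\end{proof}

\begin{remark}
Fix $K$ and $\eta$. By \eqref{eq:miss} and \eqref{eq:mean}, both votes with current weights have long-run miscoverage at most $2\alpha$, and the sampled set has at most $\alpha$. In classification one can take $\eta=\infty$ and report the set of the current leader. This rule is deterministic, has no tuning parameter and uses no labels. Its cumulative size never exceeds $L_*^{(t)}$. By \eqref{eq:tail} and the Borel--Cantelli lemma, the upper limit of its error frequency is almost surely at most $\alpha$. So, for long-run coverage under Assumption~\ref{ass:main}, both factors of two in Theorem 4.2 of \citet{gasparin2024} can be removed, along with the regret term and the correlation assumption.
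\end{remark}

\section{The worst case of COMA}\label{sec:coma}

\subsection{A small example, and the adaptive learning rate}

Gasparin and Ramdas recommend the weights $W_k^{(t+1)}\propto\exp\{-\eta^{(t)}L_k^{(t)}\}$, with $\eta^{(t)}$ chosen by AdaHedge \citep{derooij2014}. This rate is $\ln K$ divided by a sum of past mixability gaps, and each gap lies between zero and the range of the sizes in its round. We need only the consequence
\begin{equation}\label{eq:ada}
\eta^{(t)}\ge\frac{\ln K}{\sum_{s\le t}\big(\max_k\ell_k^{(s)}-\min_k\ell_k^{(s)}\big)}.
\end{equation}
As usual, an infinite AdaHedge rate spreads the weight evenly over the leaders.

\begin{proposition}\label{prop:clock}
Let $K>1/\alpha$. In each case below, there are iid data and $K$ full conformal predictors for which both votes with COMA weights satisfy
\begin{equation}\label{eq:collapse}
\pr\big(Y^{(t)}\in\setc_M^{(t)}\big)\le K\exp\{-2t(\alpha-1/K)^2\}.
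\end{equation}
\begin{enumerate}
\item[(a)] The learning rate is constant and $\eta D\ge2\ln(K-1)$. The sizes have range at most $D$, and \eqref{eq:collapse} holds for all $t>t_0$.
\item[(b)] The learning rate is that of AdaHedge and a horizon $T$ is given. The sizes have range at most $1$, and \eqref{eq:collapse} holds for $t_0<t\le T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Index the experts by $\mathbb Z_K$. Let $X^{(t)}$ be uniform on $\mathbb Z_K$, let $Y^{(t)}$ be independent and uniform on $[-1,1]$, and set $H_t:=\sum_{i\le t}X^{(i)}\in\mathbb Z_K$. On the bag $B^{(t)}$, expert $k$ gives the point $(x,y)$ the score $\ind\{H_t-x=k\}$. For $k=H_{t-1}$, the points with score one are those with covariate $X^{(t)}$. This expert therefore errs unless some value occurs more than $\alpha t$ times among the first $t$ covariates. By Hoeffding's inequality, the probability of that event is at most the right side of \eqref{eq:collapse}. By \eqref{eq:miss} and Lemma~\ref{lem:pad}, it remains to choose sizes for $t\ge t_0$ so that $W^{(t+1)}_{H_t}\ge1/2$.

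For (a), take $\ell_k^{(t)}=2+\frac D2\ind\{k\ne H_t\}+\frac D2\ind\{k=H_{t-1},\,t>t_0\}$. Up to a term common to all experts, $L_k^{(t)}=\frac D2\ind\{k\ne H_t\}$. Thus $W^{(t+1)}_{H_t}=1/(1+(K-1)e^{-\eta D/2})\ge1/2$.

For (b), let $A:=2K\ln K>2$ and $c_t:=A^{t-T}$. Take $\ell_k^{(t)}=2+c_t\ind\{k\ne H_t\}$ for $t\le T$, and equal sizes afterwards. Since $\sum_{s<t}c_s\le c_t/(A-1)$, the denominator in \eqref{eq:ada} is at most $c_tA/(A-1)$. For the same reason, every $k\neq H_t$ has $L_k^{(t)}-L_{H_t}^{(t)}\ge c_t(A-2)/(A-1)$. Hence
\[
\eta^{(t)}\big(L_k^{(t)}-L_{H_t}^{(t)}\big)\ge(1-2/A)\ln K=\ln K-1/K.
\]
The other experts together have at most $(1-1/K)e^{1/K}\le1$ times the weight of expert $H_t$.
\end{proof}

For example, at $\alpha=0.1$, eleven experts and $\eta D\ge4.61$ suffice to send the coverage to zero.

\subsection{The exact values}

Write $\theta:=\eta D$ and define
\[
\psi(a):=\frac{ae^\theta}{1-a+ae^\theta},\qquad a\in[0,1].
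\]
This function multiplies odds by $e^\theta$. It is increasing and concave, and it equals $1/2$ at $a_*:=1/(1+e^\theta)$. The \emph{long-run miscoverage} of an output sequence $\setc^{(t)}$ is $\limsup_{T}T^{-1}\sum_{t\le T}\pr(Y^{(t)}\notin\setc^{(t)})$.

\begin{theorem}\label{th:exact}
Fix $\alpha\in(0,1)$ and $\eta,D\in(0,\infty)$, and use the COMA weights with constant learning rate $\eta$. The supremum of the long-run miscoverage, over all finite $K$ and all instances satisfying Assumption~\ref{ass:main}, equals
\[
\begin{array}{ll}
\min\{1,\alpha(1+e^\theta)\}&\text{for the plain vote,}\\[2pt]
\min\{1,2\psi(\alpha)\}&\text{for the randomized vote,}\\[2pt]
\psi(\alpha)&\text{for the sampled set.}
\end{array}
\]
For each output and each $\varepsilon>0$, there are iid data and full conformal predictors whose aggregate has miscoverage at least this value minus $\varepsilon$ in every sufficiently late round. If $e^\theta>(1-\alpha)/\alpha$, there is such an instance on which both votes almost surely miss all but finitely many labels.
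\end{theorem}

\begin{proof}
\emph{Step 1: upper bounds.} We have $W_k^{(t)}\propto\widetilde W_k^{(t)}\exp\{\eta\ell_k^{(t)}\}$, and the exponential factors are within a ratio $e^\theta$ of one another. Hence $q^{(t)}\le\psi(\tilde q^{(t)})$. In particular,
\[
\ind\{q^{(t)}\ge1/2\}\le\ind\{\tilde q^{(t)}\ge a_*\}\le(1+e^\theta)\,\tilde q^{(t)}.
\]
The three upper bounds follow from \eqref{eq:miss}, \eqref{eq:mean} and Jensen's inequality for $\psi$.

\emph{Step 2: data and scores.} Choose integers $0<r<n$ and set
\[
a:=\frac{e^{\theta r/n}-1}{e^\theta-1}.
\]
Such values are dense in $(0,1)$. Let $p\in(0,1]$ satisfy $pa<\alpha$, and let $\varepsilon>0$. We construct an instance with $\pr(X^{(t)}\ne0)=p$ in which, almost surely,
\begin{equation}\label{eq:goal}
q^{(t)}\ge\psi(a)-\varepsilon\quad\text{for all sufficiently large $t$ with $X^{(t)}\ne0$.}
\end{equation}
Pick $\kappa>0$ with $p(a+2\kappa)<\alpha$, and an integer $d\ge1/\kappa$ with $e^{-2\kappa^2d}<\varepsilon$. The covariate takes values in $\{0,1,\dots,d\}$, with probability $p/d$ for each $j\in[d]$. The label is independent and uniform on $[-1,1]$. Let $N_j^{(t)}$ be the number of $i\le t$ with $X^{(i)}=j$.

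There are $K=n^d$ experts, indexed by $k\in\{0,\dots,n-1\}^d$. Expert $k$ keeps $d$ counters
\[
v_j^{(t)}(k):=\big(k_j-rN_j^{(t)}\big)\bmod n\ \in\{0,\dots,n-1\},\qquad j\in[d],
\]
which are functions of $B^{(t)}$. Call a counter \emph{low} if it is less than $r$, and \emph{high} if it is at least $n-r$. When $X^{(t)}=j\neq0$, only counter $j$ moves. If it was low, it increases by $n-r$ and ends up high. Otherwise it decreases by $r$ and does not end up high.

On the bag $B^{(t)}$, expert $k$ gives score one to $(x,y)$ if $x\ne0$ and $v_x^{(t)}(k)$ is high, and score zero otherwise. Let $f_k^{(t)}$ be the score of $Z^{(t)}$, and put $V_k^{(t)}:=(D/n)\sum_{j}v_j^{(t)}(k)\in[0,dD]$. The description of the moves shows that
\begin{equation}\label{eq:incr}
V_k^{(t)}-V_k^{(t-1)}=Df_k^{(t)}-\frac{Dr}n\ind\{X^{(t)}\ne0\}.
\end{equation}

\emph{Step 3: sizes and weights.} Let $c_t:=0$ for $t<t_0$ and $c_t:=c_{t-1}+(1-c_{t-1})/d$ for $t\ge t_0$, so that $c_t\to1$. Using Lemma~\ref{lem:pad}, give the experts the sizes
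\[
\ell_k^{(t)}=2+c_{t-1}Df_k^{(t)}+(1-c_{t-1})\frac{V_k^{(t)}}d\ \in[2,2+D],\qquad t\ge t_0.
\]
These are functions of $(B^{(t-1)},X^{(t)})$, as the lemma requires. By \eqref{eq:incr}, $\ell_k^{(t)}$ equals $c_tV_k^{(t)}-c_{t-1}V_k^{(t-1)}$ plus a term that does not depend on $k$. The sum telescopes, so
\[
W_k^{(t)}\propto\prod_{j=1}^d\exp\big\{-c_{t-1}\theta\,v_j^{(t-1)}(k)/n\big\}.
\]
Fix the data and draw $k$ from $W^{(t)}$. The map $k\mapsto v^{(t-1)}(k)$ is a bijection of $\{0,\dots,n-1\}^d$, so the $d$ counters at time $t-1$ are iid. Their common law does not depend on the data, and it converges to $\mu(v)\propto e^{-\theta v/n}$. Summing geometric series gives
\[
\mu(\text{high})=\frac{e^{\theta r/n}-1}{e^\theta-1}=a,\qquad
\mu(\text{low})=\frac{1-e^{-\theta r/n}}{1-e^{-\theta}}=\psi(a).
\]

\emph{Step 4: errors.} Call $k$ \emph{typical} at round $t$ if at most $(a+\kappa)d$ of its counters are high at time $t-1$. By Hoeffding's inequality, the weight of the atypical experts has upper limit at most $e^{-2\kappa^2d}<\varepsilon$. A typical expert has at most $(a+2\kappa)d$ high counters at time $t$. The fraction of $B^{(t)}$ to which it gives score one is therefore at most
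\[
(a+2\kappa)\,d\,\max_{j\in[d]}N_j^{(t)}/t,
\]
which converges almost surely to $p(a+2\kappa)<\alpha$. By \eqref{eq:full}, for all large $t$, every typical expert with $f_k^{(t)}=1$ errs. If $X^{(t)}=j\ne0$, then $f_k^{(t)}=1$ exactly when $v_j^{(t-1)}(k)$ is low, and the weight of these experts tends to $\psi(a)$. This proves \eqref{eq:goal}.

\emph{Step 5: choice of parameters.} For the randomized vote and the sampled set, take $p=1$ and $a<\alpha$ close to $\alpha$, and apply \eqref{eq:miss} and Fatou's lemma. For the plain vote, take any $p\le1$ with $p<\alpha/a_*=\alpha(1+e^\theta)$. Choose $a>a_*$ with $pa<\alpha$, and $\varepsilon<\psi(a)-1/2$. By \eqref{eq:goal}, both votes eventually miss in every round with $X^{(t)}\ne0$, so the lower limit of their miscoverage is at least $p$. If $e^\theta>(1-\alpha)/\alpha$, then $p=1$ is allowed, which gives the last claim.
\end{proof}

\begin{remark}
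For $\alpha<1/2$, both vote values exceed $2\alpha$ for every $\eta>0$. Thus the negative correlation assumption can fail persistently on iid data, however small the learning rate. After their Theorem 4.2, Gasparin and Ramdas leave open whether an expert's miscoverage is at most $\alpha$ given its past errors and all past sizes. That condition implies the bound $2\alpha$, so it does not hold in general for full conformal prediction.
\end{remark}

\begin{remark}
Under the correlation assumption, the plain and randomized votes have the same guarantee. Without it they differ. Rearranging shows that $2\psi(\alpha)>\alpha(1+e^\theta)$ exactly when $\alpha(1+e^\theta)<1$, so randomization strictly worsens the worst case unless it is already one.
\end{remark}

\section{A lower bound for other weighting rules}\label{sec:lower}

We now ask whether another rule could improve the finite-horizon term in \eqref{eq:mean}. A \emph{weighting rule} may compute $W^{(t)}$ from the past data, $X^{(t)}$, all sets up to round $t$, and independent randomness. It may also know the instance. We call it \emph{$R$-tracking} if, on every instance,
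\begin{equation}\label{eq:track}
\sum_{u=s+1}^tW^{(u)}\cdot\ell^{(u)}\le L_*^{(t)}-L_*^{(s)}+R\qquad\text{for all }0\le s<t\le T.
\end{equation}
By \eqref{eq:size}, the current weights have this property for $\eta=(\ln K)/R$. The case $s=0$ alone is an ordinary regret bound at all times. The \emph{excess} of a rule is $T^{-1}\sum_{t\le T}\Ev[q^{(t)}]-\alpha$.

\begin{theorem}\label{th:minimax}
There are absolute constants $c,Q_0>0$ with the following property. Let $\alpha\le1/2$, $K\ge2$ and $R>0$. Suppose that $Q:=DT/R$ satisfies $Q\ge\max\{K^2,Q_0\}$ and $K\ln Q\le\alpha T$.
\begin{enumerate}
\item[(a)] The current weights with $\eta=(\ln K)/R$ have excess at most $6\sqrt{\alpha K\ln Q/T}$ on every instance.
\item[(b)] There is an instance with iid data and $K$ full conformal predictors on which every $R$-tracking rule has excess at least $c\sqrt{\alpha K\ln Q/T}$.
\item[(c)] There is such an instance on which every rule satisfying \eqref{eq:track} for $s=0$ has excess at least $c\sqrt{\alpha\ln Q/T}$.
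\end{enumerate}
\end{theorem}

\begin{proof}
In (a), $\Lambda=K\ln(1+Q\ln K/e)\le2K\ln Q$, so the claim follows from \eqref{eq:mean} and $K\ln Q\le\alpha T$. For (b), set
\[
n:=\Big\lfloor\frac{\ln Q}{10}\Big\rfloor,\qquad m:=\Big\lfloor\frac T{2Kn}\Big\rfloor,\qquad\beta:=\frac1{2\sqrt{\alpha m}},\qquad c_i:=49^iR.
\]
For large $Q_0$, the hypotheses give $n\ge1$ and $m\ge T/(4Kn)\ge1/\alpha$, so $\beta\le1/2$. They also give $8Kn49^n\le8nQ^{0.9}\le Q$, and therefore $2c_n/m\le D$.

\emph{Step 1: two scores.} There are no covariates, and the labels are iid uniform on $[-1,1]$. Put
\[
\xi(y):=\mathrm{sign}(y)\ind\{|y|>1-2\alpha\},\qquad\Theta_t:=\beta\sum_{i\le t}\xi(Y^{(i)}).
\]
We use absolute residuals $|y-\mu_t|$. The \emph{neutral} score has $\mu_t=0$, and the \emph{active} score has $\mu_t=-\alpha\sin\Theta_t$, a function of $B^{(t)}$. For either score, let $\phi^{(t)}$ be the conformal error and let $\chi^{(t)}:=\ind\{|Y^{(t)}-\mu_t|>1-\alpha\}$.

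For the neutral score, $\chi^{(t)}$ has mean $\alpha$ given the past. For the active score, $Y^{(t)}>1-\alpha+\mu_t$ forces $\xi(Y^{(t)})=1$, and $Y^{(t)}<-1+\alpha+\mu_t$ forces $\xi(Y^{(t)})=-1$. Hence $\chi^{(t)}=1$ if and only if
\[
Y^{(t)}>1-\alpha-\alpha\sin(\Theta_{t-1}+\beta)\quad\text{or}\quad Y^{(t)}<-1+\alpha-\alpha\sin(\Theta_{t-1}-\beta).
\]
Adding the two probabilities gives
\begin{equation}\label{eq:bias}
\Ev\big[\chi^{(t)}\mid Y^{(1)},\dots,Y^{(t-1)}\big]=\alpha+\alpha\sin\beta\,\cos\Theta_{t-1}.
\end{equation}

\emph{Step 2: comparing $\phi$ and $\chi$.} The residuals are almost surely distinct, because $\mu_t$ takes finitely many values. Given $B^{(t)}$, the indicator $\phi^{(t)}$ marks the $\lfloor\alpha t\rfloor$ largest residuals, and $\chi^{(t)}$ marks the $N$ largest, where $N$ counts the residuals above $1-\alpha$. By exchangeability, $\Ev|\phi^{(t)}-\chi^{(t)}|=\Ev|N-\lfloor\alpha t\rfloor|/t$.

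Let $N_\pm(u)$ count the $i\le t$ with $\pm Y^{(i)}>1-2u$. Then $N=N_+(\frac{\alpha-\mu_t}2)+N_-(\frac{\alpha+\mu_t}2)$, and both arguments lie in $[0,\alpha]$. The process $(N_\pm(u)-tu)/(1-u)$ is a martingale in $u$, so Doob's $L^2$ inequality gives
\[
\Ev\sup_{u\le\alpha}|N_\pm(u)-tu|\le2\sqrt{\alpha t/(1-\alpha)}\le\sqrt{8\alpha t}.
\]
Since $\alpha t-\lfloor\alpha t\rfloor\le\sqrt{\alpha t}$, we obtain $\Ev|\phi^{(t)}-\chi^{(t)}|\le7\sqrt{\alpha/t}$. Only two scores are in use. Replacing $\phi$ by $\chi$ therefore changes $\sum_{t\le T}\Ev[q^{(t)}]$ by at most $28\sqrt{\alpha T}$, whatever the weights.

\emph{Step 3: block averages.} Let $F$ be the average of $\cos\Theta_{t-1}$ over any $m$ consecutive rounds. The variable $\xi(Y)$ is symmetric, and
\[
\rho:=\Ev\cos(\beta\xi(Y))=1-2\alpha(1-\cos\beta)\ge1-\frac1{4m},\qquad\Ev\cos(2\beta\xi(Y))\ge0.
\]
Thus $\Ev\cos\Theta_u=\rho^u\ge0$ and $\Ev\cos^2\Theta_u\ge1/2$. For $u\le v\le u+m$, it follows that $\Ev[\cos\Theta_u\cos\Theta_v]=\rho^{v-u}\,\Ev\cos^2\Theta_u\ge3/8$. So $\Ev F\ge0$ and $\Ev|F|\ge\Ev F^2\ge3/8$, and the positive part satisfies $\Ev F_+\ge3/16$.

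\emph{Step 4: the schedule.} Divide time into blocks of $m$ rounds. After one initial block, there is an epoch for each $j=1,\dots,K-1$, made of $n$ working blocks and one closing block. This uses at most $2Kn$ blocks. By default, an expert uses the neutral score and, for $t\ge t_0$, has size $2+D$. The only exceptions concern expert $j$ during epoch $j$:
\begin{itemize}
\item in working block $i$, it uses the active score and has size $2+D-(c_i/m)\cos\Theta_{t-1}$;
\item in the closing block, it has size $2+D+2c_n/m$.
\end{itemize}
Lemma~\ref{lem:pad} realizes these sizes, because $m\ge t_0$, and their range is at most $D$. We measure sizes relative to the default, which does not affect \eqref{eq:track}. Expert $K$ then always has cumulative size zero. An expert whose epoch has ended has cumulative size at least $2c_n-\sum_{i\le n}c_i\ge0$. Hence $L_*=0$ at the start of each epoch.

In epoch $j$, let $F_i$ and $A_i$ be the averages of $\cos\Theta_{t-1}$ and $W_j^{(t)}\cos\Theta_{t-1}$ over working block $i$. Applying \eqref{eq:track} from the start of the epoch to the end of this block gives
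\[
\sum_{h\le i}c_hA_h\ge\Big(\sum_{h\le i}c_hF_h\Big)_+-R.
\]
We have $|A_h|,|F_h|\le1$, $\sum_{h<i}c_h\le c_i/48$ and $R\le c_i/48$. Therefore $A_i\ge(F_i)_+-1/16$, and $\Ev A_i\ge1/8$ by Step 3.

\emph{Step 5: summing.} The past and $W^{(t)}$ are jointly independent of $Y^{(t)}$. By \eqref{eq:bias}, each working block contributes at least $m\alpha\sin\beta/8\ge\sqrt{\alpha m}/17$ to $\sum_t(\Ev[W^{(t)}\cdot\chi^{(t)}]-\alpha)$. All other rounds contribute zero. With Step 2, this gives
\[
\sum_{t=1}^T\big(\Ev[q^{(t)}]-\alpha\big)\ge\frac{(K-1)n\sqrt{\alpha m}}{17}-28\sqrt{\alpha T}\ge\Big(\frac{\sqrt{Kn}}{68}-28\Big)\sqrt{\alpha T},
\]
which proves (b) for large $Q_0$. For (c), use the construction for two experts and add $K-2$ copies of the second one. There is then a single epoch, before which all sizes are equal, so the case $s=0$ of \eqref{eq:track} suffices.
\end{proof}

\begin{remark}
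Fix $K$, $D$ and $\alpha\le1/2$, and let $R=T^\gamma$ with $\gamma<1$. Parts (a) and (c) show that, as $T\to\infty$, the minimax excess among rules with regret $R$ at all times is of order $\sqrt{\ln T/T}$. In particular, for large $T$, no such rule satisfies the negative correlation assumption on all iid instances. The constant $Q_0$ given by the proof is very large, so Theorem~\ref{th:minimax} is a statement about orders.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For exchangeable data and order-free conformal experts, we have determined the worst-case long-run coverage of COMA at a constant learning rate. The lag of one round can multiply the odds of a weighted error by $e^{\eta D}$, and nothing else causes a long-run loss beyond the factor two of the vote. Updating the weights before the vote removes this loss at no computational cost.

The results have several limitations. The examples use artificial scores and padded sets, so they do not conflict with the good coverage reported in experiments. The exact values are suprema over $K$, and we do not know the worst case for a given $K$. The AdaHedge example depends on the horizon, and we make no claim about the limit of AdaHedge on a fixed instance of bounded range. Theorem~\ref{th:reverse} controls averages over time rather than single rounds, and it does not cover sliding windows, adaptive conformal inference or distribution shift. Finally, for rules with only an ordinary regret bound, Theorem~\ref{th:minimax} leaves a gap of order $\sqrt K$.

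\end{document}
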